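\documentclass[aps,prl,10pt,a4paper,reprint,nofootinbib,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usetikzlibrary{shapes.geometric,arrows.meta}
\tikzset{
 obs/.style={regular polygon,regular polygon sides=3,draw,thick,inner sep=0pt,minimum size=8mm},
 lat/.style={circle,draw,thick,inner sep=0pt,minimum size=4mm},
 ed/.style={-{Latex[length=1.6mm]},thick}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\An}{\operatorname{An}}
\newcommand{\ot}{\otimes}
\newcommand{\bi}{\leftrightarrow}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{How many classical explanations do spurious quantum correlations need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khanna, Pusey and Colbeck [arXiv:2609.04157] call a quantum correlation spurious if it is non-classical in one causal structure and classical in another, with no fine tuning in either. In each of their examples, a single alternative causal structure accounts for all the spurious correlations. Here we determine how badly this can fail. For causal structures with $n$ observed nodes, and finite but unrestricted numbers of outcomes, the number of alternatives needed in the worst case is $3^{n^2/12+o(n^2)}$. The lower bound uses only bipartite quantum sources, and the alternatives respect the causal partial order. We also show that spuriousness can be lost when independent experiments are run side by side: with five observed nodes, there are two spurious quantum correlations whose product has no classical explanation without fine tuning in any causal structure. With more nodes, every downward closed family of sets that contains the singletons arises as the family of combinations of experiments that remain spurious.
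\end{abstract}
\maketitle

\section{Introduction}
Whether a correlation counts as non-classical depends on the causal structure against which it is judged. For the correlations in Bell's theorem~\cite{bell}, Wood and Spekkens~\cite{wood} showed that changing the causal structure does not help a classical theorist who refuses fine tuning. Khanna, Pusey and Colbeck~\cite{KPC} recently found causal structures for which it does help, and named the resulting quantum correlations \emph{spurious}. Their method is to exhibit one alternative causal structure that has the same observed $d$-separation relations and classically realises every distribution obeying them. They also give examples with no spurious correlations. In all these cases, deciding whether a correlation has a classical explanation without fine tuning comes down to testing it against a single causal structure.

We ask how far this picture extends. Given a causal structure, how many alternatives must a classical theorist have available in order to explain all of its spurious quantum correlations? A related question arises when several experiments are performed with the same devices. If each can be explained classically, can they all be explained by the same causal structure, and if not, how many of them have to be compared before this shows?

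We find that for $n$ observed nodes both numbers are $3^{n^2/12+o(n^2)}$ in the worst case, where variables may have any finite number of outcomes (Theorem~\ref{th:sharp}). For the lower bound we construct a causal structure with $3^{n^2/12-O(n)}$ alternatives, such that any proper subset of them is exactly the subset explaining some quantum correlation (Theorem~\ref{th:univ}). The main tool is a Bell-type test that becomes classical as soon as any one of a prescribed list of common causes is added. A consequence is that independent spurious correlations can combine into one that is not spurious. For the upper bound we reduce the problem to counting certain maximal partial orders.

Causal structures with the same $d$-separation relations are known to be able to have different classical sets~\cite{HLP,evans23}, and inclusions between these sets have been studied in detail for up to four observed nodes~\cite{AWS}. It is also known that $2^{\Omega(n^2)}$ graphs can share their $d$-separation relations~\cite{JES}. That count comes from adding and deleting redundant edges, and gives no lower bound here, because one causal structure can do the work of all its subgraphs. Indeed, for the related local independence graphs, every equivalence class has a greatest element~\cite{MH}. The graphical effect we exploit, that two edges may each admit a hidden common cause without admitting one simultaneously, is familiar from the theory of invisible edges~\cite{zhang}. Our results on combining experiments have analogues in the superactivation of genuine multipartite nonlocality~\cite{UWB}, in causal data fusion for a fixed causal structure~\cite{LBW}, and in the quantum realisation of all joint measurability structures~\cite{KHF}.

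\section{Classical explanations within and across causal structures}
We use the framework of~\cite{KPC,HLP}. A \emph{causal structure} is a directed acyclic graph whose nodes are observed or latent. Observed variables take finitely many values, with no fixed bound. The set $\cC_G$ consists of the observed marginals of distributions that factorise according to $G$. For $H$ with parentless latent nodes, $\cQ_H$ consists of the distributions obtained when each latent node distributes a quantum state to its children, and each observed node measures what it receives in a way that may depend on its observed parents.

We write $I\bot J|S$ for $d$-separation, $\An(W)$ for the set consisting of $W$ and its ancestors, and $[K]=\{1,\ldots,K\}$. A set is \emph{ancestral} if $\An(W)=W$. We use the moralisation criterion~\cite{lauritzen}: $I\bot J|S$ if and only if $S$ separates $I$ from $J$ in the \emph{moral graph} of $\An(I\cup J\cup S)$. This is the undirected graph on that set in which each node is joined to its parents and any two parents of a node are joined.

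Distributions in $\cC_H$ or $\cQ_H$ satisfy the conditional independences given by the observed $d$-separation relations of $H$~\cite{HLP}. A distribution is \emph{faithful} to $H$ (not fine tuned) if it satisfies these and no others. Two causal structures are \emph{equivalent} if they have the same observed nodes and the same $d$-separation relations among them.

\begin{definition}[Spurious correlations~\cite{KPC}]
A causal structure $G$ \emph{explains} $P$ if $P\in\cC_G$ and $P$ is faithful to $G$. A distribution $P\notin\cC_H$ that is faithful to $H$ is \emph{spurious} with respect to $H$ if some $G$ explains it. It is a \emph{spurious quantum correlation} if also $P\in\cQ_H$.
\end{definition}

Any such $G$ is equivalent to $H$. Two relativistic restrictions on $G$ are considered in~\cite{KPC}. We say that $G$ \emph{respects the causal partial order} if it has the same ancestor relation on the observed nodes as $H$. More weakly, given a \emph{spacetime order}, meaning a partial order on the observed nodes that contains the ancestor relation of $H$, we can require that it also contain that of $G$.

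\begin{definition}
$N(H)$ is the least size of a collection of causal structures such that every spurious quantum correlation of $H$ is explained by one of them. $h(H)$ is the largest size of a set of spurious quantum correlations of $H$ that have no common explanation, although every proper subset has one. If there is no such set, $h(H)=0$.
\end{definition}

All the examples of~\cite{KPC} have $N(H)\le1$ and $h(H)=0$.

The \emph{product} $P\ot P'$ is the distribution in which two experiments are run independently and every node outputs its pair of results. Both $\cC_G$ and $\cQ_H$ are closed under products. Since conditional mutual information is additive, a conditional independence holds for $P\ot P'$ if and only if it holds for both factors.

When the latent nodes are parentless, we summarise a causal structure by its \emph{mixed graph} $\Gamma=(D,B)$ on the observed nodes. Here $D$ is the set of directed edges between observed nodes, and $B$ contains $u\bi v$ whenever $u$ and $v$ have a common latent parent. A pair may carry both kinds of edge. A \emph{collider path} is a path in which both edges at each interior node have an arrowhead there; a single edge qualifies. A walk with this property and distinct ends can be shortened to a collider path with the same ends. Let $\Gamma^W$ be the undirected graph on $W$ joining two nodes if a collider path lying within $W$ connects them. Eliminating the latent nodes from the moral graph gives the following known criterion.

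\begin{lemma}[\cite{richardson}]\label{lm:crit}
Let $I,J,S$ be disjoint sets of observed nodes and let $W=\An(I\cup J\cup S)$ in $\Gamma$. Then $I\bot J|S$ if and only if $S$ separates $I$ from $J$ in $\Gamma^W$.
\end{lemma}

In particular, equivalence depends only on the mixed graph.

\section{Results}
Our goal is to find the growth of $N$ and $h$. We first construct the causal structures and correlations that give the lower bound, and then show that no causal structure does substantially worse.

Both parts use a condition under which common causes can be placed alongside existing directed edges without affecting $d$-separation. It is closely related to the conditions of Zhang and Spirtes~\cite{ZS} for changing the type of a single edge.

\begin{definition}
Let $(D,B_0)$ be a mixed graph in which no pair carries both kinds of edge. A set $B\supseteq B_0$ is \emph{admissible} for $(D,B_0)$ if every pair in $B\setminus B_0$ is joined by an edge of $D$ and, whenever $u\to v$ is in $D$ and $u\bi v$ is in $B$,
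\begin{enumerate}
\item[(a)] $w\to u$ in $D$ implies $w\to v$ in $D$;
\item[(b)] $w\bi u$ in $B$ with $w\ne v$ implies $w\bi v$ in $B$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lm:adm}
If $B$ is admissible for $(D,B_0)$, then $(D,B)$ is equivalent to $(D,B_0)$.
\end{lemma}
\begin{proof}
The two graphs have the same ancestral sets. Take a shortest collider path of $(D,B)$ within a set $W$ between two given nodes, and suppose it uses an edge $u\bi v$ of $B\setminus B_0$, where $u\to v$ is in $D$. If $u$ were interior, (a) or (b) would let us skip it, giving a shorter collider path. So $u$ is an end, and the edge can be replaced by $u\to v$. Hence the same pairs are connected by collider paths within $W$ in both graphs, and Lemma~\ref{lm:crit} applies.
\end{proof}

Fix integers $\ell,m\ge1$ and $q\ge2$. The causal structure $H_{\ell,m,q}$ has $\ell+mq+2$ observed nodes,
\[
X,\quad Z,\quad U_i\ (i\in[\ell]),\quad V_{jc}\ (j\in[m],\,c\in[q]).
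\]
We call $V_{j1},\ldots,V_{jq}$ the $j$th \emph{group}. The directed edges between observed nodes are $X\to U_i$, $X\to V_{jc}$ and $U_i\to V_{jc}$ for all $i,j,c$. There is a latent node with two children for each pair $\{U_i,Z\}$, for each pair $\{V_{jc},Z\}$, and for each pair of $V$ nodes in different groups. Lemma~\ref{lm:crit} gives
\begin{align}
&X\bot Z,\label{eq:s1}\\
&U_i\bot U_{i'}|X&&(i\ne i'),\label{eq:s2}\\
&V_{jc}\bot V_{jc'}|XU_1\ldots U_\ell&&(c\ne c').\label{eq:s3}
\end{align}

Let $\Omega$ be the set of all $q^{\ell m}$ functions $f:[\ell]\times[m]\to[q]$. We say that $f$ \emph{selects} the pair $(U_i,V_{jc})$ if $c=f(i,j)$. The causal structure $G_f$ is formed from $H_{\ell,m,q}$ by adding, for each selected pair $(U,V)$, a latent node with children $U$, $V$ and $Z$. Figure~\ref{fig} shows the smallest case.

\begin{figure}[t]
\centering
\begin{tikzpicture}
\node[obs] (X) at (0,3) {$X$};
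\node[obs] (U) at (0,1.5) {$U_1$};
\node[obs] (V) at (-2.4,1.5) {$V_{11}$};
\node[obs] (W) at (2.4,1.5) {$V_{12}$};
\node[obs] (Z) at (0,-1.2) {$Z$};
\node[lat] (a) at (-2.4,0) {};
\node[lat] (b) at (0,0.2) {};
\node[lat] (c) at (2.4,0) {};
\node[lat,draw=red] (r) at (-1.1,0.3) {};
\draw[ed] (X)--(U); \draw[ed] (X)--(V); \draw[ed] (X)--(W);
\draw[ed] (U)--(V); \draw[ed] (U)--(W);
\draw[ed] (a)--(V); \draw[ed] (a)--(Z);
\draw[ed] (b)--(U); \draw[ed] (b)--(Z);
\draw[ed] (c)--(W); \draw[ed] (c)--(Z);
\draw[ed,red] (r)--(V); \draw[ed,red] (r)--(U); \draw[ed,red] (r)--(Z);
\end{tikzpicture}
\caption{$H_{1,1,2}$ is drawn in black, with circles for latent nodes. Adding the red node gives one of the two causal structures $G_f$. The other is its mirror image.}
\label{fig}
\end{figure}

The new edges in the mixed graph of $G_f$ are $U\bi V$ for the selected pairs. The only observed parent of $U$ is $X$, which is a parent of $V$. The other nodes sharing a latent parent with $U$ are $Z$ and one node from each other group, and these all share a latent parent with $V$. By Lemma~\ref{lm:adm}, \emph{every $G_f$ is equivalent to $H_{\ell,m,q}$}. It also respects the causal partial order.

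We next construct quantum correlations that detect the added latent nodes. The starting point is a CHSH test~\cite{CHSH} between $U$ and $Z$, in which $X$ supplies one setting and $V$ holds a copy of the other. Certifying a setting by a copy is due to Fritz~\cite{fritz}, and we use the extension in~\cite{KPC2}, where the copy is independent of its node's observed parents. Running several such tests would give a correlation that needs \emph{all} of several common causes. To obtain one that needs only \emph{one} of them, we weaken each test until it exactly saturates its classical bound. We then add a parity test, whose contribution can be charged to any one of the individual tests.

Let $L=\big((U^{(k)},V^{(k)})\big)_{k\in[K]}$ be a list of pairs, each consisting of a $U$ node and a $V$ node. Repetitions are allowed and $K$ is odd. A \emph{sign} is an element of $\{\pm1\}$, and $\sigma_1,\sigma_3$ are Pauli operators. The distribution $E_L\in\cQ_{H_{\ell,m,q}}$ is generated as follows, with unused nodes giving a constant output.
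\begin{enumerate}
\item $X$ outputs a uniform bit $x$.
\item For each $k\in[K]$, the nodes $V^{(k)}$ and $Z$ share an independent uniform sign $y_k$, which both output.
\item For each $k\in[K]$, the nodes $U^{(k)}$ and $Z$ share $(|00\rangle+|11\rangle)/\sqrt2$. The node $U^{(k)}$ measures $\sigma_3$ if $x=0$ and $\sigma_1$ if $x=1$, and outputs the resulting sign $a_k$.
\item $Z$ draws a subset of $[K]$, including each element independently with probability $1/\sqrt2$. Let $A$ be this subset if it is non-empty, and $A=\{0\}$ otherwise.
\item $Z$ outputs $b_0,\ldots,b_K$. If $A\ne\{0\}$, then $b_0=0$; for $k\in A$, $b_k$ is the result of measuring $(\sigma_3+y_k\sigma_1)/\sqrt2$ on the $k$th qubit; and the other $b_k$ are independent uniform signs. If $A=\{0\}$, then $b_1=\cdots=b_K=0$ and $b_0$ is the result of measuring
\begin{equation}\label{eq:par}
\big(\sigma_3^{\ot K}+y_0\,\sigma_1^{\ot K}\big)/\sqrt2 .
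\end{equation}
\end{enumerate}
Here and below, $y_0=y_1\cdots y_K$ and $a_0=a_1\cdots a_K$. Since $K$ is odd, the two terms in~\eqref{eq:par} anticommute, so the result of that measurement is a sign.

The distribution has a simple description. The variables $x$, $a=(a_1,\ldots,a_K)$ and $y=(y_1,\ldots,y_K)$ are independent and uniform. Given them, the $k$th qubit of $Z$ is in the eigenstate with eigenvalue $a_k$ of the operator measured by $U^{(k)}$. Given also $A$, the $b_k$ with $k\in A$ are therefore independent signs with means $a_ky_k^x/\sqrt2$, where $y_k^x$ is the $x$th power of $y_k$. Equivalently, form $A'\subseteq A$ by keeping each element independently with probability $1/\sqrt2$, put
\begin{equation}\label{eq:rule}
b_k=a_ky_k^x\quad\text{for }k\in A',
\end{equation}
and let the remaining non-zero $b_k$ be independent uniform signs. The pair $(A,A')$ is independent of $(x,a,y)$, and $\Theta=A'\setminus\{0\}$ is a uniformly random subset of $[K]$. In particular,
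\begin{equation}\label{eq:beta}
\beta:=\sum_{k=0}^K\langle a_kb_ky_k^x\rangle=\frac K2+\frac1{\sqrt2}\Big(1-\frac1{\sqrt2}\Big)^K,
\end{equation}
because the $k$th term is the probability that $k\in A'$.

\begin{lemma}\label{lm:yes}
If $f$ selects at least one pair in $L$, then $E_L\in\cC_{G_f}$.
\end{lemma}
\begin{proof}
Let $k^*$ index a selected pair. For every $k$, let $U^{(k)}$ and $Z$ share a sign $\alpha_k$. For $k\ne k^*$, let them share another sign $t_k$, and let $V^{(k)}$ and $Z$ share $y_k$. The additional latent node sends one sign $t_{k^*}=y_{k^*}$ to $U^{(k^*)}$, $V^{(k^*)}$ and $Z$. All these signs are independent and uniform. The outputs $x$ and $y_k$ are as before, and $U^{(k)}$ outputs $a_k=\alpha_kt_k^x$.

The node $Z$ forms $\Theta$ by including each $k\ne k^*$ for which $t_k=y_k$, and including $k^*$ according to a private fair coin. Then $x$, $y$ and $\Theta$ are independent and uniform, and $a$ is uniform given all of them because the $\alpha_k$ are. Next, $Z$ samples $(A,A')$ from the conditional distribution given $\Theta$ in the description above. This pair has the required distribution and is independent of $(x,a,y)$. Finally, $Z$ puts $b_k=\alpha_k$ for $k\in A'$, where $\alpha_0=\alpha_1\cdots\alpha_K$, and fills in the other $b_k$ as in that description.

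It remains to verify~\eqref{eq:rule}. Put $t_0=t_1\cdots t_K$. Then $\alpha_k=a_kt_k^x$ for all $k\ge0$, so it suffices that $t_k=y_k$ for $k\in A'$. This holds by construction for $k\in\Theta$. If $0\in A'$, then $\Theta$ is empty, so $t_k=-y_k$ for exactly the $K-1$ indices $k\in[K]\setminus\{k^*\}$. Since $K-1$ is even, $t_0=y_0$.
\end{proof}

The converse has to cover every equivalent causal structure, including those with reversed edges, larger common causes or latent nodes with parents. It also has to allow for other experiments running alongside $E_L$, whose outputs could carry encrypted messages between the nodes.

\begin{lemma}\label{lm:no}
For every $G$ equivalent to $H_{\ell,m,q}$ there is $f_G\in\Omega$ with the following property. If $f_G$ selects no pair in $L$, then $E_L\ot P'\notin\cC_G$ for every distribution $P'$.
\end{lemma}
\begin{proof}
Give each node of $G$ a new private latent parent, its \emph{noise}. This does not affect the observed $d$-separation relations. Any classical model for $G$ can be written with independent noises, and with each original node a function of its parents. Let $\Lambda_i$ be the set of noises that are ancestors of $U_i$ but not of $X$, and let $C=\{X,U_1,\ldots,U_\ell\}$.

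We claim that, for each $i$, the relation
\begin{equation}\label{eq:screen}
V\bot\Lambda_i|C
\end{equation}
fails for at most one node $V$ in each group. Suppose it fails for two, $V$ and $V'$. Consider the moral graph of $\An(C\cup\{V,V'\})$ with $C$ deleted. Since $\Lambda_i\subseteq\An(C)$, each of $V$ and $V'$ is connected in this graph to an element of $\Lambda_i$. A directed path from such an element to $U_i$ avoids $X$ by definition. It also avoids every other $U_{i'}$, since otherwise its final part would contradict~\eqref{eq:s2}. Hence each of $V$ and $V'$ is connected to a parent of $U_i$. Any two parents of $U_i$ are adjacent in the moral graph, so $V$ is connected to $V'$, contradicting~\eqref{eq:s3}. This proves the claim, and we can choose $f_G$ so that~\eqref{eq:screen} holds for every pair $(U_i,V)$ that it does not select.

Now suppose that $f_G$ selects no pair in $L$ and that $E_L\ot P'$ has a classical model in $G$. Let $k\in[K]$ and $U^{(k)}=U_i$. By~\eqref{eq:screen}, $y_k$ is independent of $\Lambda_i$ given the complete outputs of the nodes in $C$. In $E_L\ot P'$ it is also uniform and independent of those outputs. Therefore
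\begin{equation}\label{eq:ind}
y_k\text{ is uniform and independent of }\Lambda_i.
\end{equation}

Let $\mu$ denote the noises that are ancestors of $X$, and $\lambda$ the remaining noises. Then $x$ is a function of $\mu$. By~\eqref{eq:s1}, $X$ and $Z$ have no common ancestor, so the output of $Z$, which includes every $b_k$ and $y_k$, is a function of $\lambda$. For $s=0,1$, draw $\mu_s$ from the distribution of $\mu$ conditioned on $x=s$, with $\mu_0$, $\mu_1$ and $\lambda$ independent. Then $(\mu_s,\lambda)$ is distributed as $(\mu,\lambda)$ conditioned on $x=s$. For $0\le k\le K$, let $a_{k,s}$ be the value of $a_k$ computed from $(\mu_s,\lambda)$, and put $t_k=a_{k,0}a_{k,1}$. We have
\begin{align}
\langle a_kb_ky_k^x\rangle&=\tfrac12\big\langle b_ka_{k,0}(1+t_ky_k)\big\rangle\nonumber\\
&\le\Pr(b_k\ne0,\ t_k=y_k).\label{eq:term}
\end{align}

Let $\nu$ be the number of $k\in[K]$ with $t_k=y_k$. For $k\in[K]$ with $U^{(k)}=U_i$, the sign $t_k$ is a function of $\mu_0$, $\mu_1$ and $\Lambda_i$. Since $(\mu_0,\mu_1)$ is independent of $\lambda$, it follows from~\eqref{eq:ind} that $\Pr(t_k=y_k)=1/2$. Thus $\langle\nu\rangle=K/2$.

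At most $\nu$ of the $K+1$ events in~\eqref{eq:term} occur. This is immediate if $b_0=0$. If $b_0\ne0$, then $b_1=\cdots=b_K=0$, so only the event with $k=0$ can occur, and $t_0=y_0$ implies $\nu\ge1$ because $K$ is odd. Summing~\eqref{eq:term} gives
\begin{equation}\label{eq:bell}
\beta\le K/2,
\end{equation}
which contradicts~\eqref{eq:beta}.
\end{proof}

For $K=1$, \eqref{eq:bell} is the CHSH inequality. Longer lists allow us to rule out the $G_f$ one at a time.

\begin{theorem}\label{th:univ}
Let $H=H_{\ell,m,q}$. There are distributions $P_\Phi$, one for each proper subset $\Phi$ of $\Omega$, with the following properties. For any $r\ge1$ and proper subsets $\Phi_1,\ldots,\Phi_r$ with intersection $\Phi$, let $P=P_{\Phi_1}\ot\cdots\ot P_{\Phi_r}$. Then
\begin{enumerate}
\item[(i)] $P\in\cQ_H\setminus\cC_H$ and $P$ is faithful to $H$;
\item[(ii)] $G_f$ explains $P$ if and only if $f\in\Phi$;
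\item[(iii)] if $\Phi$ is empty, then no causal structure explains $P$, and no single causal structure explains all of $P_{\Phi_1},\ldots,P_{\Phi_r}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Every directed acyclic graph has a faithful distribution on finitely many values that factorises according to it~\cite{meek}. Marginalising the latent nodes gives $P_0\in\cC_H\cap\cQ_H$ that is faithful to $H$. For $g\in\Omega$, let $L(g)$ list all pairs $(U_i,V_{jc})$ not selected by $g$, with one of them repeated if needed to make the length odd. Note that $f$ selects a pair in $L(g)$ if and only if $f\ne g$. Define
\[
P_\Phi=P_0\ot\bigotimes_{g\notin\Phi}E_{L(g)}.
\]
The product $P$ lies in $\cQ_H$, and the factor $P_0$ makes it faithful to $H$, and hence to each $G_f$. Apart from copies of $P_0$, its factors are the $E_{L(g)}$ with $g\notin\Phi$, each appearing at least once. So $G_f$ explains $P$ for $f\in\Phi$, by Lemma~\ref{lm:yes}.

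Conversely, if $G$ explains $P$, then $G$ is equivalent to $H$. By Lemma~\ref{lm:no}, $E_{L(f_G)}$ is not a factor of $P$, so $f_G\in\Phi$. Applying this to $P$ and to each $P_{\Phi_s}$ gives (iii). Applying it to $P_{\{f\}}$, which $G_f$ explains, gives $f_{G_f}=f$ and completes (ii). Finally, for $f\notin\Phi$ we have $P\notin\cC_{G_f}\supseteq\cC_H$, which completes (i).
\end{proof}

\begin{corollary}\label{co:five}
The causal structure $H_{1,1,2}$, with five observed nodes, has two spurious quantum correlations whose product is non-classical, faithful and not spurious. Moreover, every causal structure equivalent to $H_{1,1,2}$ has spurious correlations.
\end{corollary}
\begin{proof}
Write $\Omega=\{f,g\}$ and take $P_{\{f\}}$ and $P_{\{g\}}$. Theorem~\ref{th:univ} gives the first statement. Both distributions are faithful to any equivalent $G$, and by (iii) at least one is not in $\cC_G$. That one is spurious with respect to $G$.
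\end{proof}

The second statement means that no choice of causal structure with these $d$-separation relations removes spuriousness, in contrast to the examples of~\cite{KPC}. It does not assert that the correlation is quantum in every such $G$, although it is in the two $G_f$, which contain $H_{1,1,2}$.

\begin{corollary}\label{co:any}
Let $\mathcal F$ be a family of subsets of $[r]$ that is closed under taking subsets and contains all singletons. There is a causal structure with $O(\sqrt r)$ observed nodes, with spurious quantum correlations $P_1,\ldots,P_r$, such that for non-empty $I\subseteq[r]$ the product $\bigotimes_{s\in I}P_s$ is spurious if and only if $I\in\mathcal F$.
\end{corollary}
\begin{proof}
Take $q=2$ and $\ell=m=\lceil\sqrt{r+1}\rceil$, so that $|\Omega|>|\mathcal F|$. Choose distinct $f_J\in\Omega$ for $J\in\mathcal F$, and let $P_s=P_{\Phi_s}$ with $\Phi_s=\{f_J:s\in J\in\mathcal F\}$. These are proper subsets of $\Omega$, and those with $s\in I$ have a common element exactly when $I\in\mathcal F$.
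\end{proof}

We turn to the upper bound. Let $H$ be any causal structure and $\prec$ a strict partial order on its observed nodes. Let $\cK$ be the set of mixed graphs equivalent to $H$ in which $u\to v$ implies $u\prec v$, ordered by inclusion of edges. Call two nodes \emph{inseparable} if no set of observed nodes $d$-separates them. Let $D^*$ be the union of the directed edge sets of the members of $\cK$, and let $B_0$ be the set of inseparable pairs not joined in $D^*$. The next lemma shows that maximal members of $\cK$ differ only in their common causes. Its proof uses the standard notion of an inducing path~\cite{RS}.

\begin{lemma}\label{lm:max}
Every maximal member of $\cK$ has the form $(D^*,B)$, where $B$ is a maximal admissible set for $(D^*,B_0)$.
\end{lemma}
\begin{proof}
Let $\Gamma=(D,B)$ be maximal. A collider path between $u$ and $v$ is \emph{inducing} if it lies within $\An(\{u,v\})$. By Lemma~\ref{lm:crit}, one exists if and only if $u$ and $v$ are inseparable. Given an inducing path with an arrowhead at $v$, we have:
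\begin{enumerate}
\item[(1)] if it also has an arrowhead at $u$, then $u\bi v$ is in $B$;
\item[(2)] if $u$ is an ancestor of $v$, then $u\to v$ is in $D$.
\end{enumerate}
Indeed, adding the edge in question respects $\prec$ and changes no ancestors. In a collider path within an ancestral set $W$, the new edge can be replaced by the inducing path, and the resulting walk shortened to a collider path. So $\Gamma^W$ is unchanged, the enlarged graph lies in $\cK$, and by maximality the edge was already present.

If an inducing path has no arrowhead at $u$, then its second node is a child of $u$, and so must lie in $\An(v)$. Hence $u$ is an ancestor of $v$, and by acyclicity the path has an arrowhead at $v$. Together with (1) and (2), this shows that every inseparable pair is joined by an edge of $\Gamma$.

We now show that $\Gamma_*=(D^*,B)$ lies in $\cK$. If $u\to v$ is in $D^*$, then $u$ and $v$ are inseparable and $u\prec v$, so $\Gamma$ contains $u\to v$ or $u\bi v$. Hence $\Gamma_*^W=\Gamma^W$ for every $W$. Let $I\bot J|S$ hold in $H$. If $I\cup J\cup S$ is not ancestral in some $\Delta\in\cK$, let $W$ be its set of ancestors in $\Delta$. Enlarge $I$ to the set of nodes reachable from $I$ in $\Delta^W$ while avoiding $S$, and enlarge $J$ to the rest of $W\setminus S$. By Lemma~\ref{lm:crit}, the enlarged sets are $d$-separated by $S$ in $\Delta$, and hence in $H$. Repeat this until $W=I\cup J\cup S$ is ancestral in every member of $\cK$, and therefore in $\Gamma_*$. No edge of $\Gamma^W=\Gamma_*^W$ then joins $I$ to $J$. So the enlarged relation, and with it the original one, holds in $\Gamma_*$. Since adding edges creates no $d$-separation relations, $\Gamma_*\in\cK$. By maximality, $D=D^*$.

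The pairs joined in $\Gamma$ are exactly the inseparable ones. Hence $B\supseteq B_0$ and each pair in $B\setminus B_0$ is joined in $D^*$. If both $u\to v$ and $u\bi v$ are present, then any path $w\to u\bi v$ or $w\bi u\bi v$ is inducing, so (2) and (1) give (a) and (b). Thus $B$ is admissible. By Lemma~\ref{lm:adm}, all admissible sets give equivalent graphs, so a larger admissible set would contradict the maximality of $\Gamma$.
\end{proof}

To count maximal admissible sets we use three known results.
\begin{itemize}
\item A triangle-free graph on $n$ vertices has at most $n^2/4$ edges~\cite{mantel}.
\item A graph on $t$ vertices has at most $3^{t/3}$ maximal cliques~\cite{MM}.
\item The triangle removal lemma~\cite{RSz}, in the form of Theorem~1.3 of~\cite{FZ}. For each $\epsilon>0$ there are $\delta>0$ and $M$ such that any graph on $n$ vertices with fewer than $\delta n^3$ triangles has all but at most $\epsilon n^2$ of its edges in a triangle-free graph $T$ of the following form: the vertices are partitioned into $M$ parts, and $T$ is complete or empty between each pair of parts.
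\end{itemize}
The idea is to spend $o(n^2)$ bits fixing all pairs outside a triangle-free graph, after which the remaining constraints involve only two pairs at a time. This follows the strategy used by Balogh and Pet\v{r}\'i\v{c}kov\'a~\cite{BP} to count maximal triangle-free graphs.

\begin{lemma}\label{lm:count}
Any $(D,B_0)$ on $n$ nodes has at most $3^{n^2/12+o(n^2)}$ maximal admissible sets, where the error term depends only on $n$.
\end{lemma}
\begin{proof}
First fix a triangle-free graph $T$ on the nodes, and fix $B\setminus T$. Regard membership of each pair in $B$ as a Boolean variable. Admissibility consists of conditions that force single variables, including (a), and the implications (b). Each implication has two premises and one conclusion, which are the sides of a triangle. At least one side is outside $T$ and so is fixed. The conditions on $B\cap T$ therefore each have one of the forms ``$e$ is present'', ``$e$ is absent'', ``$e$ implies $e'$'' and ``$e$ and $e'$ are not both present'', unless they cannot be met at all.

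Call a subset of $T$ meeting these conditions a \emph{solution}. Form a graph whose vertices are the $e\in T$ that occur in some solution, joining two if they occur in a common solution. Every solution is a clique. Conversely, solutions are closed under intersection, so each vertex $e$ lies in a least solution $S_e$. The union of the $S_e$ over a non-empty clique satisfies the conditions of the first three forms. It also satisfies those of the fourth, because any two of the sets $S_e$ lie in a common solution. So every non-empty clique is contained in a solution, and maximal solutions are maximal cliques. Hence at most
\begin{equation}\label{eq:fibre}
3^{|T|/3}\le3^{n^2/12}
\end{equation}
maximal admissible sets have the given value of $B\setminus T$.

It remains to show that $2^{o(n^2)}$ choices of $(T,B\setminus T)$ cover all admissible sets. Let $B$ be admissible and put $F=B\setminus B_0$. Write $u<v$ if $u\to v$ is in $D$ and $u\bi v$ is in $F$. By (a) and (b), this relation is transitive.

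There is a set $R$ of at most $\lceil2\sqrt n\ln n\rceil$ nodes that meets every interval $\{w:u<w<v\}$ with at least $\sqrt n$ elements. To see this, note that so many independent uniform samples miss a given such interval with probability at most $n^{-2}$, and there are fewer than $n^2$ intervals. Let $F_1$ consist of the pairs $u<v$ for which $u<w<v$ for some $w\in R$. By transitivity, $F_1$ is determined by $R$ and the pairs of $F$ that meet $R$. It therefore has $2^{o(n^2)}$ possible values.

Let $F_2=F\setminus F_1$. A triangle in $F_2$ is a chain $u<w<v$, and fewer than $\sqrt n$ nodes lie between $u$ and $v$. So $F_2$ has fewer than $n^{5/2}$ triangles. Fix $0<\epsilon<1$. For large $n$, the removal lemma gives a triangle-free $T$, from a list of at most $M^n2^{M^2}$ graphs, with $|F_2\setminus T|\le\epsilon n^2$. There are at most $(\mathrm e/\epsilon)^{\epsilon n^2}$ possibilities for $F_2\setminus T$. Since $T$, $F_1$ and $F_2\setminus T$ determine $B\setminus T$, at most $2^{o(n^2)}(\mathrm e/\epsilon)^{\epsilon n^2}$ choices are needed. As $\epsilon$ is arbitrary, the result follows from~\eqref{eq:fibre}.
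\end{proof}

\begin{theorem}\label{th:sharp}
Over causal structures $H$ with $n$ observed nodes and parentless latent nodes,
\[
\max_HN(H)=3^{n^2/12+o(n^2)},\quad\max_Hh(H)=3^{n^2/12+o(n^2)}.
\]
The same holds if all explanations are required to respect the causal partial order of $H$, or a spacetime order given with $H$. The upper bounds also hold when all spurious correlations are allowed, whether quantum or not.
\end{theorem}
\begin{proof}
For the lower bounds take $q=3$, $m=\lfloor n/6\rfloor$ and $\ell=n-2-3m$, so that $|\Omega|=3^{n^2/12-O(n)}$. By Theorem~\ref{th:univ}, each $P_{\{f\}}$ is a spurious quantum correlation and no causal structure explains two of them. Hence $N(H)\ge|\Omega|$. The correlations $P_{\Omega\setminus\{f\}}$ have no common explanation, but if the one indexed by $f$ is omitted, $G_f$ explains the others. Hence $h(H)\ge|\Omega|$. The $G_f$ respect the causal partial order, and so every spacetime order, which gives these bounds in all three versions.

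For the upper bounds, let $G$ be equivalent to $H$, and let $\prec$ contain its ancestor relation on the observed nodes. The latent nodes of $G$ can be made parentless without changing $\cC_G$, the observed $d$-separation relations or this ancestor relation~\cite{evans16}. The mixed graph of $G$ is then in $\cK$, and so is contained in a maximal member $(D^*,B)$. Let $\widehat G$ have directed edges $D^*$ and one latent node for each clique of $B$, with that clique as its children. Then $\widehat G$ is equivalent to $H$. Also $\cC_G\subseteq\cC_{\widehat G}$, because the children of each latent node of $G$ form a clique of $B$. So $\widehat G$ explains everything that $G$ explains. By Lemmas~\ref{lm:max} and~\ref{lm:count}, at most $3^{n^2/12+o(n^2)}$ causal structures $\widehat G$ arise for each $\prec$.

For unrestricted explanations, let $\prec$ run over the $n!=2^{o(n^2)}$ total orders. For a spacetime order, take $\prec$ to be that order. For the causal partial order, take $\prec$ to be the ancestor relation of $H$. In this last case $D^*$ contains the directed edges between observed nodes of $H$, so each $\widehat G$ has exactly this ancestor relation. In each case the resulting list of $\widehat G$ bounds $N(H)$.

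Finally, take a set of spurious correlations with no common explanation, and for each $\widehat G$ in the list choose a member that it does not explain. The chosen members already have no common explanation. So the length of the list also bounds $h(H)$.
\end{proof}

\section{Conclusion}
The method of~\cite{KPC} explains all spurious quantum correlations of a causal structure with one alternative. We have shown that a general method must allow for $3^{n^2/12+o(n^2)}$ alternatives, and that this number always suffices, with or without relativistic constraints. Furthermore, spurious correlations can be useful for certifying non-classicality without trusting the causal structure. Each one commits a classical theorist to certain common causes, and different experiments can impose commitments that cannot all be met without fine tuning. By Theorem~\ref{th:univ}, there are $3^{n^2/12-O(n)}$ experiments whose product is not spurious although the product of any non-empty proper subset of them is.

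Our lower bounds use numbers of outcomes that grow with $n$, and the violation in~\eqref{eq:beta} is exponentially small in $K$. We have not determined what happens for a fixed number of outcomes or a fixed amount of noise. Also, the upper bound on $h$ concerns common explanations. We do not know whether the same bound limits the number of factors needed to make a product non-spurious.

\end{document}
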